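# The Cost of Weak Coupling in Two-Agent, Finite-Horizon Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence; F.1.3 [**Computation by Abstract Devices**]: Complexity Measures and Classes

**General Terms**

Theory, Algorithms

**Keywords**

planning, game theory, lower bounds

## 1. INTRODUCTION

In a partially observable stochastic game (POSG), agents act on a common hidden state. Guo and Lesser [6] proposed a subclass with no such state: each agent runs its own MDP and affects the others only by making actions unavailable. They proved NP-hardness by embedding normal form games in this class, and their MAAE algorithm uses the independence to prune actions. Allen and Zilberstein [1] later showed that the cooperative version is NEXP-complete. These results leave open which sequential games the class can express, how many states this takes, and how the answer depends on the kind of restriction allowed.

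We determine how far the embedding can be extended, for two agents with finite horizons and history-dependent policies. We ask that payoffs be preserved and that no new policy, adopted by one agent alone, help that agent or hurt the other. Every fixed rule for restricting actions then has one of three behaviors. It fails to express some one-step game, or it expresses all POSGs at exponential cost in the worst case, or it expresses all POSGs at polynomial cost. A single narrow bridge is a rule of the third kind.

Our main results are two unconditional lower bounds for *transparent* games, in which all that the agents learn from their action sets is public. Both concern a POSG with two states, four actions, horizon $T$ and payoffs $\pm1$. An exact transparent embedding needs $4^T/12$ state-action pairs, which is optimal up to a constant factor. An approximate one needs exponential size, horizon or rewards for every fixed error below $1/3$, whereas error $1/3+2^{-T}$ is achievable with linear size and horizon and bounded rewards.

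The positive result uses tools from secure computation. Our dividing condition is the OT-core of Kraschewski and Müller-Quade [9], which generalizes Kilian's embedded OR [7], and our construction adapts protocols from [2, 5, 7]. Carminati et al. [3] use related tools to remove a mediator from games with an honest majority. Impossibility results for private computation [10] do not give our lower bounds, because a local MDP acts as trusted memory, and with enough of it every game embeds. The proofs here borrow the balanced-cut argument used for rank-width [11] and, from Cleve [4], the idea of letting whichever party learns first cheat.

## 2. FORMAL MODEL

A general two-agent POSG $G$ has finite sets of hidden states, actions and observations, and a horizon $T$. Its initial distribution, transition and observation probabilities, and rewards are rational. Rewards may depend on the time step. We write $u_i$ for the expected total reward of agent $i$, and $j$ for the other agent.

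A *weakly-coupled game* $G'$ [6] has a finite horizon $h$ and, for each agent:

- a finite MDP with states $S_i$, actions $A_i$, initial distribution $s_i^0$, transitions $P_i$ and rewards $R_i$, whose randomness is independent of the other MDP's;
- a function $B_i$ assigning a nonempty set of available actions to each joint state.

Agent $i$ observes its local state and its available set. Policies may be randomized and may depend on the agent's whole history, as is usual for POSGs. They are thus more general than the local policies of [6]. The *size* of $G'$ is $n=\max_i|S_i||A_i|$, and its payoffs are $u_i'$.

DEFINITION 1. *$G'$* $\varepsilon$-embeds *$G$ if each pure policy $\pi_i$ of $G$ can be assigned a policy $\hat\pi_i$ of $G'$ so that, for $i=1,2$:*

*(E1) $|u_i'(\hat\pi_1,\hat\pi_2)-u_i(\pi_1,\pi_2)|\le\varepsilon$ for all $\pi_1,\pi_2$.*

*(E2) For every policy $\sigma_i$ of $G'$ there is a mixed policy $\mu_i$ of $G$ such that, for all $\pi_j$,*
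$$u_i'(\sigma_i,\hat\pi_j)\le u_i(\mu_i,\pi_j)+\varepsilon,\qquad u_j'(\sigma_i,\hat\pi_j)\ge u_j(\mu_i,\pi_j)-\varepsilon .$$

*When $\varepsilon=0$ we say that $G'$* embeds *$G$.*

The reduction in [6] is an embedding of one-step games. An embedding carries every Nash equilibrium of $G$ to one of $G'$ with the same payoffs. It also preserves each security level $\max\min u_i$: the image of a maximin policy still guarantees that level, and the image of the opponent's minimax policy still holds the agent to it. It may create additional equilibria.

DEFINITION 2. *A* rule *$F$ gives each agent finite sets of* modes *and* labels, *and a nonempty set $f_i(m_1,m_2)$ of available labels for each pair of modes. In an* $F$-game, *every local state has a mode, and the actions of agent $i$ are all pairs of a label and an element of some nonempty finite set $V_i$. An action is available exactly when its label is. The local MDPs are otherwise arbitrary.*

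*The rule is* two-way *if each $f_i$ depends on the mode of agent $j$. A* blind spot *is a choice of modes $m_1,m_1',m_2,m_2'$ with*
$$f_1(m_1,m_2)=f_1(m_1,m_2')\quad\text{and}\quad f_2(m_1,m_2)=f_2(m_1',m_2),$$
*but*
$$f_1(m_1',m_2)\ne f_1(m_1',m_2')\quad\text{or}\quad f_2(m_1,m_2')\ne f_2(m_1',m_2').$$
*A rule with no blind spot is* transparent. *A game is transparent if $(B_1,B_2)$, read as a rule whose modes are the states, is transparent.*

At a blind spot, either agent can change mode unnoticed, but someone notices if both do. If $F$ is transparent, so is every $F$-game.

Two examples are suggested by the domains of [6]. Under the *bridge rule*, the modes are *away*, *at entrance* and *on bridge*. The label *get on* is available exactly when the agent is at the entrance and the other is not on the bridge. The modes (*away*, *at entrance*; *away*, *on bridge*) form a blind spot. Under the *repair rule*, the label *repair* is available exactly when the other agent is not being serviced, whatever the agent's own mode. This rule is transparent. Both rules also have a label that is always available, and both are two-way.

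Our hard instance is the *parity game* $\mathrm{PAR}_T$. Its hidden state is a sign, initially $+1$. At each of $T$ steps both agents pick one of four actions, and the sign flips if they pick the same one. The agents observe nothing. Agent 1 receives the final sign and agent 2 its negative.

Each agent has $N=4^T$ pure policies, which we call rows $r$ and columns $c$. The payoff matrix is $H=(J-2I)^{\otimes T}$, where $J$ is the $4\times4$ all-ones matrix. Hence $HH^{\mathsf T}=NI$, and every row and column of $H$ has mean $v=2^{-T}$.

THEOREM 1. *Fix a rule $F$.*

*(a) If $F$ is not two-way, no $F$-game embeds $\mathrm{PAR}_1$.*

*(b) If $F$ is two-way and transparent, every two-agent POSG $G$ of horizon $T$ embeds in an $F$-game of size $|G|^{O(T)}$. The least size needed for $\mathrm{PAR}_T$ is $\Theta(4^T)$.*

*(c) If $F$ is two-way and has a blind spot, every such $G$ embeds in an $F$-game of size and horizon polynomial in $|G|$ and $T$.*

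## 3. LOWER BOUNDS

We first show that a transparent game has a public history. The following fact is familiar in secure computation [9].

LEMMA 1. *In a transparent game, $S_1\times S_2$ is partitioned into rectangles such that, given its own state, an agent's available set and the current rectangle determine each other.*

Proof: For $s=(s_1,s_2)$, put
$$X(s)=\{s_1':B_2(s_1',s_2)=B_2(s)\},\qquad Y(s)=\{s_2':B_1(s_1,s_2')=B_1(s)\},$$
and let $Q(s)=X(s)\times Y(s)$. Replacing $s_2$ by an element of $Y(s)$ leaves $Y$ unchanged. Since there is no blind spot, it removes nothing from $X$. The replacement is reversible, so $X$ is unchanged too. The same holds in the other coordinate.

Thus $Q$ is constant on $Q(s)$, and these rectangles form a partition. Given $s_1$, the set $B_1(s)$ determines $Y(s)$ and hence $Q(s)$. Conversely, $B_1(s_1,\cdot)$ is constant on $Y(s)$. Agent 2 is symmetric. □

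The sequences $\tau$ of at most $h$ rectangles form a tree. Write $\tau^-$ for the parent of $\tau$. As in the sequence form [8], we describe a policy of agent 1 by a *flow*. Run the agent alone, giving it the available sets prescribed by $\tau$. Let $x(\tau,s,a)$ be the probability that its successive states lie in its sides of the rectangles of $\tau$, that the last of them is $s$, and that it plays $a$ there. The root has one variable, $x(\emptyset)=1$.

For $s$ in agent 1's side of the last rectangle,
$$\sum_a x(\tau,s,a)=\sum_{s',a'}x(\tau^-,s',a')\,P_1(s\mid s',a'),\tag{1}$$
where $a$ ranges over the available actions. At depth one the right side is $x(\emptyset)s_1^0(s)$. Every nonnegative solution with $x(\emptyset)=1$ is the flow of a policy depending only on $(\tau,s)$: play $a$ with probability proportional to $x(\tau,s,a)$. There are at most $n$ variables at each node.

Define flows $y$ for agent 2 in the same way. We omit an argument to denote a sum over it. By Lemma 1, the probability of reaching $\tau$ with given states and actions is the product of the two flow variables. Therefore
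$$u_1'=U(x,y)=\sum_{\tau\neq\emptyset}\Big(\sum_{s,a}x(\tau,s,a)R_1(s,a)\Big)\,y(\tau).\tag{2}$$
Let $x_r$ and $y_c$ be the flows of the embedded rows and columns, and let $\bar x$ and $\bar y$ be their averages.

THEOREM 2. *A transparent game that embeds $\mathrm{PAR}_T$ has size at least $4^T/12$, whatever its finite horizon and its rewards.*

Proof: We attach each row and column to nodes of the tree, and then cut the tree.

*Step 1: a nonnegative decoding.* Define a linear map $\phi$ by $\phi(x)^{\mathsf T}H=(U(x,y_c))_c$. By (E1), $\phi(x_r)$ is the $r$th unit vector. Let $Z$ be the linear space of solutions of (1), with $x(\emptyset)$ free, that vanish wherever $\bar x$ does. We claim that $\phi(x)\ge0$ for every nonnegative $x\in Z$.

If $x(\emptyset)=0$ then $x=0$, so we may assume that $x$ is a flow. By (E2), every flow $x'$ has $U(x',\bar y)\le v$, and $\bar x$ attains this bound. For small $t>0$ we can write $\bar x=tx+(1-t)x'$ with $x'$ a flow. Hence $U(x,\bar y)=v$.

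Now (E2) gives a distribution $\mu$ with $U(x,y_c)\le(\mu^{\mathsf T}H)_c$ for all $c$. Both sides average to $v$, so all these inequalities are equalities. Thus $\phi(x)=\mu\ge0$.

*Step 2: witnesses.* By Farkas' lemma there are coefficients $w_r(\xi)\ge0$, indexed by the variables $\xi$, such that
$$\phi_r(x)=\sum_\xi w_r(\xi)x(\xi)\qquad\text{for all }x\in Z.$$
For $r'\ne r$ we have $\phi_r(x_{r'})=0$, and all terms are nonnegative. So
$$w_r(\xi)\,x_{r'}(\xi)=0\qquad(r'\ne r).\tag{3}$$
Call $\xi$ a *witness* of $r$ if $w_r(\xi)x_r(\xi)>0$. Every row has a witness, because $\phi_r(x_r)=1$. By (3), no variable witnesses two rows, so each node witnesses at most $n$ rows.

Steps 1 and 2 also apply to the columns. There we use the map $\psi$ defined by $H\psi(y)=(U(x_r,y))_r$ and the second inequality of (E2) for agent 2.

*Step 3: a balanced cut.* Suppose $n<N/12$. Let $\tau$ be a deepest node whose subtree witnesses more than $2N/3$ rows. The subtrees of its children each witness at most $2N/3$ rows, and together witness more than $N/3$.

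If one of these subtrees witnesses at least $N/3$ rows, take it. Otherwise collect subtrees until their union first does. In either case we obtain a union $\mathcal I$ of child subtrees whose set $\mathcal R$ of witnessed rows satisfies $N/3\le|\mathcal R|\le2N/3$. Let $\mathcal C$ be the set of columns with a witness in $\mathcal I$.

*Step 4: the cut has small rank.* Let $D$ be the diagonal matrix with $D_{rr}=\sum_{\xi\text{ in }\mathcal I}w_r(\xi)x_r(\xi)$. Its support is $\mathcal R$. Define $D'$ likewise for the columns, with support $\mathcal C$.

Take real vectors $\alpha,\beta$ such that $x=\sum_r\alpha_rx_r$ and $y=\sum_c\beta_cy_c$ vanish on all variables at $\tau$. This imposes at most $n$ linear conditions on each vector. Let $x^{\mathcal I}$ agree with $x$ on $\mathcal I$ and be zero elsewhere. Because $x$ vanishes at $\tau$, the vector $x^{\mathcal I}$ still solves (1) and lies in $Z$. By (3), $\phi(x^{\mathcal I})=D\alpha$. Similarly $\psi(y^{\mathcal I})=D'\beta$.

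The form (2) pairs only variables at the same node, so
$$\alpha^{\mathsf T}DH\beta=U(x^{\mathcal I},y)=U(x,y^{\mathcal I})=\alpha^{\mathsf T}HD'\beta .$$
Hence $DH-HD'$ has rank at most $2n$.

On $\mathcal R\times\mathcal C^c$ and on $\mathcal R^c\times\mathcal C$, this matrix equals $H$ up to nonzero scalings of rows or columns. One of these two submatrices of $H$ has at least $N^2/6$ entries. Its squared Frobenius norm is therefore at least $N^2/6$, while its squared operator norm is at most $N$. Its rank is thus at least $N/6$, which contradicts $n<N/12$. □

This proof relies on exact equalities. For approximate embeddings we construct a cheating policy instead.

THEOREM 3. *Suppose a transparent game of size $n$ and horizon $h$, with rewards in $[-\rho,\rho]$, $\varepsilon$-embeds $\mathrm{PAR}_T$. Then*
$$\rho h^2n^3\ \ge\ \frac{1-3\varepsilon-o(1)}{15}\;2^{T/5},$$
*where the $o(1)$ term depends only on $T$.*

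Proof: Put $K=N^{1/5}$ and $k=\lceil N^{1/10}\rceil$. We may assume that the embedded policies depend only on $(\tau,s)$. Since $\|H\|=\sqrt N$, any vectors $\alpha,\beta$ satisfy
$$N^{-2}\,|\alpha^{\mathsf T}H\beta|\le\|\alpha\|_\infty\|\beta\|_\infty/\sqrt N.\tag{4}$$
Also, $\bar x(\tau)\bar y(\tau)$ sums to 1 over each level of the tree.

Call a row $r$ *exposed* at $\tau$ if $x_r(\tau)>K\bar x(\tau)$. Call it *hidden* at $\tau$ if it is exposed neither at $\tau$ nor at any ancestor. Use the same terms for columns. At most $N/K$ rows and $N/K$ columns are exposed at any node, and none at the root.

*Step 1: the honest run.* Draw $r$ and $c$ uniformly and independently, and play the embedded policies. Let $W$ be agent 1's total reward. Let $W^+$ be the part earned from the first node at which $r$ or $c$ is exposed onward, or zero if there is no such node. Let $\mathcal E_1$ be the event that $c$ is exposed at that node, and $\mathcal E_2$ the event that only $r$ is. Put
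$$\Gamma_i=\mathbb E[H_{rc}W^+\mathbf 1_{\mathcal E_i}].$$

A node $\tau$ contributes to $W-W^+$ exactly when both $r$ and $c$ are hidden there. By (2) and (4), its contribution to $\mathbb E[H_{rc}(W-W^+)]$ is at most $\rho K^2\bar x(\tau)\bar y(\tau)/\sqrt N$. With (E1), this gives
$$1-\varepsilon\le\mathbb E[H_{rc}W]\le\Gamma_1+\Gamma_2+h\rho K^2/\sqrt N.\tag{5}$$

*Step 2: cheating with knowledge of the column.* Let $\nu_{\tau,s}$ be the distribution on the rows hidden at $\tau^-$ with weights proportional to $x_r(\tau,s)$. Modify the honest run as follows. When $c$ is first exposed, at a node $\tau$ with agent 1 in state $s$, check whether $r$ is hidden at $\tau^-$. If so, redraw $r$ from $\nu_{\tau,s}$ conditioned on $H_{rc}=1$, and continue with the new row. Omit the conditioning if that event has probability zero.

The redraw occurs exactly on $\mathcal E_1$. Given this event and $(c,\tau,s)$, the old row has law $\nu=\nu_{\tau,s}$ and is independent of agent 2's state. Let $V(r)$ be the conditional expectation of $W^+$ when row $r$ is followed. Let $V_+$ be its mean after the redraw, and let $b=\mathbb E_\nu H_{rc}$. Then $\mathbb E_\nu[(1+H_{rc})V]=(1+b)V_+$, so
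$$V_+-\mathbb E_\nu V\ \ge\ \mathbb E_\nu[H_{rc}V]-h\rho|b|.$$
The average bias is
$$\mathbb E[|b|\mathbf 1_{\mathcal E_1}]=N^{-2}\sum_{\tau,s}\ \sum_{c\text{ first exposed at }\tau}y_c(\tau)\,\Big|\sum_{r\text{ hidden at }\tau^-}x_r(\tau,s)H_{rc}\Big|.$$
Flow does not increase along a path. So in these sums $y_c(\tau)\le K\bar y(\tau^-)$ and $x_r(\tau,s)\le K\bar x(\tau^-)$. Apply (4) for each $(\tau,s)$, absorbing the signs into $\beta$. Each node has at most $n^2$ children, and there are at most $n$ states. The total is therefore at most $hn^3K^2/\sqrt N$.

The modified run thus has expected reward at least
$$\mathbb EW+\Gamma_1-\rho h^2n^3K^2/\sqrt N .$$

*Step 3: removing that knowledge.* Draw a list $\mathcal L$ of $k$ independent uniform columns, and let agent 2 play a uniform entry of the list. Define a policy $\sigma_{\mathcal L}$ for agent 1. It follows a uniform row until some listed column is first exposed. It then performs the check and redraw of Step 2, once, treating that column as the true one and breaking ties by list order.

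The other $k-1$ entries are independent of the honest run. The probability that any of them is exposed along that run is at most $kh/K$. Outside this event, the run of $\sigma_{\mathcal L}$ can be coupled to agree with the run of Step 2. Averaged over $\mathcal L$, it therefore earns at least $\mathbb EW+\Gamma_1-\delta$, where
$$\delta=2\rho h^2k/K+\rho h^2n^3K^2/\sqrt N\ \le\ 5\rho h^2n^3N^{-1/10}.$$

By (E2), $\sigma_{\mathcal L}$ earns at most $\varepsilon+\max_r\frac1k\sum_{c\in\mathcal L}H_{rc}$. Hoeffding's maximal inequality bounds the expectation of this maximum by $v+\eta$, where $\eta=\sqrt{2\ln N/k}$. Hence
$$\mathbb EW+\Gamma_1-\delta\le v+\eta+\varepsilon.\tag{6}$$

*Step 4: the other agent.* Repeat Steps 2 and 3 with a list of rows. When a listed row is first exposed at $\tau$, agent 2 redraws provided its column is hidden at $\tau$ itself. It draws among the columns hidden at $\tau$, with weights $y_c(\tau,s)$, conditioned on $H_{rc}=-1$. With knowledge of the row, this redraw occurs exactly on $\mathcal E_2$. The same estimates and the second inequality of (E2) give
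$$\mathbb EW-\Gamma_2+\delta\ge v-\eta-\varepsilon.\tag{7}$$

By (6) and (7), $\Gamma_1+\Gamma_2\le2(\delta+\eta+\varepsilon)$. Then (5) yields $1-3\varepsilon-2\eta\le3\delta$. Since $\eta=o(1)$ and $N^{1/10}=2^{T/5}$, the theorem follows. □

## 4. THE EMBEDDING ALGORITHM

We describe the two local MDPs as *machines* that run a *protocol*. An agent sees its own machine's memory but cannot alter it directly. A protocol is a fixed schedule of the following operations.

- A machine updates its memory or tosses a private coin.
- In a *choice*, an agent gives its own machine a bit.
- In a *message*, one machine sends the other a bit.
- In a *transfer*, machine 2 obtains independent uniform bits $k_0,k_1$, and machine 1 obtains an independent uniform bit $e$ together with $k_e$.

A transfer fails with probability $(3/4)^\lambda$, for a parameter $\lambda$, and both machines learn whether it failed. The agents may see side information during a transfer. Given success, that information is independent of $(k_0,k_1,e)$ and of the past. At the end of the protocol, each machine pays its own agent an amount in $[-C,C]$.

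One obstacle is particular to this model. A machine does not see the available set, only the action that its agent picks. An agent may therefore be able to pretend that it was blocked.

LEMMA 2. *Let $F$ be two-way. Consider a protocol that uses transfers only if $F$ has a blind spot. After renaming the agents if necessary, there is an $F$-game with a class of* faithful *policies under which the game runs the protocol, with the choices left free. For every policy $\sigma_i$ there is a faithful $\sigma_i^\circ$ such that, against every faithful $\sigma_j$,*
$$u_i'(\sigma_i,\sigma_j)\le u_i'(\sigma_i^\circ,\sigma_j),\qquad u_j'(\sigma_i,\sigma_j)\ge u_j'(\sigma_i^\circ,\sigma_j).$$
*A local state consists of the time, the machine's memory and $O(1)$ further bits. A transfer takes $O(\lambda)$ steps, other operations take $O(1)$ steps, and rewards lie in $[-3C,3C]$.*

Proof: Take $V_i=\{0,1\}$. A choice reads the second component of the agent's action. Except as stated below, both machines stay in fixed modes. Each has a flag, initially lowered.

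*Messages.* Since $F$ is two-way, there are a receiver mode, a label $\ell$, and two sender modes under exactly one of which $\ell$ is available. A message takes two steps, and the sender encodes its bit by the step in which $\ell$ is available. The receiving machine records the step in which its agent plays $\ell$. If the agent plays $\ell$ in neither step, the machine records 0 and raises its flag.

*Transfers.* Name the agents so that the blind spot has $f_1(m_1',m_2)\ne f_1(m_1',m_2')$. In one *trial*, machine 2 draws uniform bits $k_0,k_1$ and machine 1 draws uniform bits $e,k^*$. Four steps follow, indexed by $(d,k)\in\{0,1\}^2$. Machine 2 uses $m_2'$ when $k\ne k_d$, and otherwise $m_2$. Machine 1 uses $m_1'$ when $(d,k)=(e,k^*)$, and otherwise $m_1$.

The primed modes collide exactly when $k^*\ne k_e$, and agent 1 sees whether this happens. If it does not, the blind spot equalities show that each agent's available sets are determined by its own modes.

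Agent 1 then reports, by a choice, whether there was a collision, and its machine sends the report. Machine 2 tosses a fair *audit* coin and sends it, followed by $k_0,k_1$ if there is an audit and by two zeros otherwise. Machine 1 raises its flag if an audit contradicts the report.

A trial is *good* if no collision is reported and there is no audit. With truthful play this has probability $1/4$. Given that a trial is good, $(k_0,k_1,e)$ is uniform and $k^*=k_e$. A transfer runs $\lambda$ trials and keeps the first good one. The discarded trials are the side information.

*Payments.* At the end, the machines exchange the values that their flags had just before this exchange. A machine whose own flag is now raised pays $-3C$. Otherwise it pays $3C$ if it received a raised flag, and the protocol's payment if it did not.

A *fault* is a false report, or a failure to play $\ell$ when it is available while receiving a message. A policy is faithful if it never commits a fault. Its flag is then never raised. An agent can recognize its own faults, so we may let $\sigma_i^\circ$ follow $\sigma_i$ until it would first commit one, and play faithfully from then on.

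Fix a faithful opponent. With no fault, the two policies give the same run. A first fault before the final exchange raises the flag in time with conditional probability at least $1/2$. Agent $i$ then expects at most $(-3C+C)/2=-C$, and agent $j$ expects at least $(3C-C)/2=C$. Under $\sigma_i^\circ$ both payments lie in $[-C,C]$. A first fault during the final exchange gives agent $i$ the payment $-3C$ and leaves agent $j$'s payment unchanged. Both inequalities follow. □

If the embedded policies are faithful, it therefore suffices to check (E2) for faithful policies.

THEOREM 4. *Let $F$ be two-way with a blind spot. Given a two-agent POSG $G$ with horizon $T$ and rewards in $[-g,g]$, where $g>0$, one can construct in time polynomial in $|G|$ and $T$ an $F$-game that embeds $G$. Its horizon is polynomial and its rewards lie in $[-6Tg,6Tg]$.*

Proof: We first write $G$ as a program with few registers. We then split the registers between the machines, following [2, 5].

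*The program.* A program is a fixed sequence of instructions on one-bit registers. An instruction sets a register to a constant, a fair coin, a bit read from an agent, or the XOR or AND of two registers, or else shows a register to one agent. Pad the action sets with duplicates so that their sizes are powers of two, and write $g_i(t,z,a)$ for the rewards of $G$. Table 1 gives the program.

---

Set $\mathit{ok}=1$, and draw the initial state by the method of step 4. For $t=1,\dots,T$:

1. Read both actions.
2. For every state $z$, joint action $a$ and agent $i$, toss a coin of bias $(1+g_i(t,z,a)/g)/2$. If $(z,a)$ is the current pair, copy the coin to $w_i'$.
3. Toss a coin of bias $1/t$. If it is 1, copy each $w_i'$ to $w_i$.
4. For every $(z,a)$, list its outcomes $(z',o_1,o_2)$ of positive probability. For each outcome, toss a coin whose bias is the outcome's probability given that no earlier one occurs. Select the first outcome whose coin is 1 and whose $(z,a)$ is current.
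5. Make $z'$ current and show $o_i$ to agent $i$.

Finally, show $\mathit{ok}$ and $w_i$ to agent $i$.

**Table 1: The program that simulates $G$.**

---

To toss a coin of rational bias $p_1/p_2$, generate a uniform $L$-bit integer one digit at a time, and put $q=\lfloor2^L/p_2\rfloor$. Output 1 if the integer is below $qp_1$, and clear $\mathit{ok}$ if it is at least $qp_2$. These comparisons, like the equality tests and conditional copies, need only XOR, AND, constants and $O(1)$ working registers.

Choose a polynomial $L$ such that $\mathit{ok}$ is cleared with total probability at most $1/4$. The program then has $O(\log|G|)$ registers and polynomial length. Every coin is tossed regardless of play, so the probability that $\mathit{ok}$ survives does not depend on the policies. Given that it survives, the biased coins are independent and have exactly the stated biases. The program then plays $G$, and $w_i$ is the reward coin of a uniformly random step. Thus $Tg(2w_i-1)$ has conditional mean $u_i$.

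*The protocol.* Each machine holds one *share* of every register, and the register's value is the XOR of its two shares. Constants and XORs are computed locally. For a fair coin, each machine tosses its own share. A bit read from agent $i$ becomes machine $i$'s share, and the other share is 0. To show a register to agent $i$, machine $j$ sends its share.

An AND expands into two local products and two cross products. Each cross product has the form $pq$, with $p$ held by machine 1 and $q$ by machine 2. To share it, the machines perform a fresh transfer. Machine 1 sends $p'=p\oplus e$, and machine 2 sends $q'=q\oplus k_0\oplus k_1$. They take the shares
$$pq'\oplus k_e\qquad\text{and}\qquad p'(k_0\oplus k_1)\oplus k_0 .$$
The XOR of these is $pq$, because $k_e=k_0\oplus e(k_0\oplus k_1)$.

Choose $\lambda$ so that some transfer fails with probability at most $1/4$. Let $\theta\ge1/2$ be the probability that no transfer fails and $\mathit{ok}$ survives. It is the same for all faithful policies and is computable in polynomial time. On this event machine $i$ pays $Tg(2w_i-1)/\theta$, and otherwise it pays 0. Apply Lemma 2 with $C=2Tg$. Let $\hat\pi_i$ play faithfully and choose its actions by applying $\pi_i$ to the observations shown.

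*Correctness.* Let a faithful $\sigma_i$ play against $\hat\pi_j$, and condition on the success of all transfers. Consider what each instruction adds to agent $i$'s view, beyond what the agent can already compute.

- A fair coin adds a uniform share that is independent of the coin's value and of the past.
- A cross product adds $(e,k_e,q')$ for agent 1, or $(k_0,k_1,p')$ for agent 2. Given the entire past, each triple is uniform on $\{0,1\}^3$. The side information is independent of it.
- Showing a register to agent $i$ adds exactly that register's value.

Agent $j$'s choices depend only on the values shown to it. By induction on the instructions, the register values and agent $i$'s view therefore have the same joint law as in a run of the program itself, in which agent $i$ generates the rest of its view from private coins.

Running $\sigma_i$ on this generated view defines a mixed policy $\mu_i$ of $G$ that does not depend on $\pi_j$. The factor $1/\theta$ cancels the probability of being paid, so both agents' payoffs equal those of $(\mu_i,\pi_j)$. This proves (E2). Taking $\sigma_i=\hat\pi_i$ gives $\mu_i=\pi_i$, which proves (E1). □

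## 5. EXAMPLES AND CONSEQUENCES

Three protocols without transfers complete the classification. They also show that the size in Theorem 2 and the threshold in Theorem 3 are tight.

THEOREM 5. *Let $F$ be any two-way rule.*

*(i) Every two-agent POSG $G$ of horizon $T$ embeds in an $F$-game of size $|G|^{O(T)}$.*

*(ii) $\mathrm{PAR}_T$ embeds in an $F$-game of size $O(4^T)$.*

*(iii) An $F$-game of size and horizon $O(T)$, with rewards in $[-2,2]$, $(1/3+2^{-T})$-embeds $\mathrm{PAR}_T$.*

Proof: By Lemma 2 we need only consider faithful policies.

(i) For $T$ rounds, machine $i$ reads an action and then draws an observation uniformly from its agent's observation set $\Omega_i$. The machines store these histories and exchange them at the end. Let $p$ be the probability in $G$ of the recorded observations when the recorded actions are played. Machine $i$ pays $(|\Omega_1||\Omega_2|)^Tp$ times agent $i$'s expected total reward given both histories, or 0 if $p=0$. All choices precede the exchange, so faithful policies are mixed policies of $G$. Summing over the observations shows that the payoffs agree.

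(ii) Machine 1 reads and stores all $T$ actions of agent 1. Machine 2 then reads and sends agent 2's actions one at a time. After each, machine 1 updates the sign and discards the corresponding stored action. At the end it sends the sign, and both machines pay accordingly. Neither agent receives anything before its last choice, so this is an embedding. The number of states is $O(\sum_{t\le T}4^t)=O(4^T)$.

(iii) Machine 1 tosses and sends a fair coin that names one agent the *speaker*. In each of $T$ rounds both agents choose an action, the speaker's machine sends its agent's action, and the other machine updates the sign. That machine sends the final sign, and the payments are $2/3$ of those in $\mathrm{PAR}_T$. The error in (E1) is $1/3$.

When agent $i$ is the speaker, it learns nothing about the other's play before its last choice. It therefore plays some mixed policy $\mu$ in that case. Its overall payoff is at most $\frac13u_i(\mu,\pi_j)+\frac13$. In $\mathrm{PAR}_T$, playing $\mu$ with probability $1/3$ and uniformly otherwise earns at least $\frac13u_i(\mu,\pi_j)-2^{-T}$. This gives the first inequality of (E2). The second follows because faithful play is zero-sum. □

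Proof of Theorem 1: If $F$ is not two-way, some agent's payoff is independent of the other's policy. Every row and column of $J-2I$ contains both signs, so (E1) fails. This proves (a). Part (b) follows from Theorems 2 and 5, and part (c) from Theorem 4. □

MAAE prunes an action when its optimistic value is at most the pessimistic value of another action. One could hope to sharpen the pessimistic value until it equals what the agent can actually guarantee. Already under the bridge rule, doing so would solve general zero-sum POSGs.

COROLLARY 1. *Let $F$ be two-way with a blind spot. Deciding whether a two-agent zero-sum POSG, with its horizon in unary, has value greater than $k$ reduces in polynomial time to the following question. In a given $F$-game, are the policies that begin with a given action strictly dominated by a mixed policy?*

Proof: Apply Theorem 4, and give agent 1 an initial option to quit with total reward $k$. If the value exceeds $k$, the embedded maximin policy earns more than $k$ against every policy. Otherwise, no policy earns more than $k$ against agent 2's embedded minimax policy. □

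Theorem 4 controls deviations by one agent at a time. Two agents who deviate together may be able to combine their shares. We leave open whether a polynomial-size weakly-coupled game can always reproduce the entire reduced normal form of a POSG.
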